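# Exact Conditions for Local and Global Convergence of Standard Particle Swarm Optimization 2011 With a Minimum Sampling Radius

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study standard particle swarm optimization 2011 (SPSO2011) with its sampling radius bounded from below. Bonyadi and Michalewicz stated that this algorithm is locally convergent for every inertia weight $0<\omega<1$ and acceleration coefficient $\phi>1$. We replace that condition by a necessary and sufficient one, valid for $0<|\omega|<1$, $\phi>0$, and every dimension and swarm size. We assume a continuous objective on a box, equal acceleration coefficients, the global best topology, distinct initial personal bests, and no bound handling. Stagnation is not assumed, and convergence is understood up to the precision of the personal best update. The algorithm is locally convergent if and only if a Lyapunov exponent is nonpositive. This fails for $\phi>2e$, so the earlier condition is neither necessary nor sufficient. In dimension at least two, a locally convergent swarm of two or more particles is globally convergent if and only if $\phi>\frac32(1-|\omega|)^2/(1+\omega)$. We also bound expected first hitting times when the exponent of the best particle is negative. In particular, with the standard coefficients and in dimension at least two, any positive minimum radius gives global convergence with finite expected hitting time.**

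***Index Terms*—First hitting time, global convergence, local convergence, particle swarm optimization (PSO), stability analysis.**

## I. Introduction

Particle swarm optimization (PSO) [1] minimizes a function by moving a population of particles toward the best points they have found. Its reference version SPSO2011 [2] draws each move from a ball whose radius is proportional to the distance between a particle and its attractor. This radius can vanish at a point that is not a local optimum.

Bonyadi and Michalewicz [3], [4] proposed to keep the radius above a constant $\delta>0$. Theorem 1 of [4] states that the modified algorithm is locally convergent if $0<\omega<1$ and $\phi>1$, and its first hitting time was left there as an open problem. We know of no stronger convergence theorem for this algorithm.

Here we determine the coefficients for which the modified SPSO2011, as specified in Section II, converges. The answer involves a Lyapunov exponent $\lambda_*$, which does not depend on $\delta$ or on the objective, and the number

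$$a_c=\frac{(1-|\omega|)^2}{1+\omega}.$$

For $0<|\omega|<1$, $\phi>0$, dimension $d\ge2$, and $n\ge2$ particles, our main result (Theorem 3) reads as follows.

| Coefficients | Behavior |
|---|---|
| $\phi\le\frac32a_c$ | locally but not globally convergent |
| $\phi>\frac32a_c$ and $\lambda_*\le0$ | globally convergent |
| $\lambda_*>0$ | not locally convergent |

The results go beyond [4] in four respects.

1) The condition for local convergence is exact in every dimension, including the critical case $\lambda_*=0$. It admits negative inertia weights, arbitrarily small $\phi$, and exact comparison of objective values.
2) Part of the range given in [4] is shown not to be convergent.
3) The region of global convergence is identified for $d\ge2$. It contains the standard coefficients, however small $\delta$ is.
4) Expected first hitting times are bounded whenever the exponent of the best particle is negative.

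Throughout, the problem is

$$\text{minimize }F(x)\text{ over }x\in S, \tag{1}$$

where $S\subset\mathbb R^d$ is a compact box with nonempty interior and $F$ is continuous. We write $B(x,r)$ for a closed Euclidean ball and $\nu_d$ for the volume of $B(0,1)$.

Section II specifies the algorithm. Section III studies how far particles can travel and whether they return. Section IV derives the convergence theorems, and Section V lists what remains open.

## II. Particle Swarm Optimization

Particle $i\in\{1,\dots,n\}$ has a position $x_t^i\in\mathbb R^d$, a velocity $x_t^i-x_{t-1}^i$, and a personal best $p_t^i\in S$. For a precision $\epsilon_0\ge0$,

$$p_{t+1}^i=\begin{cases}x_{t+1}^i&\text{if }x_{t+1}^i\in S\text{ and }F(x_{t+1}^i)<F(p_t^i)-\epsilon_0,\\ p_t^i&\text{otherwise.}\end{cases} \tag{2}$$

The *leader* is the particle with the smallest $F(p_t^i)$, with ties going to the smallest index. Its personal best is $g_t$. The other particles are *followers*.

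In inertia PSO (IPSO) [5], the attractions toward $p_t^i$ and $g_t$ are multiplied in each coordinate by uniform factors from $[0,\phi_1]$ and $[0,\phi_2]$. SPSO2011 instead samples a ball around a point $G_t^i$. With $\phi_1=\phi_2=\phi$ and the global best topology, $G_t^i=x_t^i+a_t^i(q_t^i-x_t^i)$, where

$$(a_t^i,q_t^i)=\begin{cases}(\phi/2,\ g_t)&\text{for the leader},\\ (2\phi/3,\ (p_t^i+g_t)/2)&\text{for a follower}.\end{cases} \tag{3}$$

We call $a_t^i$ the *gain* and $q_t^i\in S$ the *attractor*. The set of gains is $A=\{\phi/2\}$ if $n=1$ and $A=\{\phi/2,2\phi/3\}$ if $n\ge2$.

In the *modified SPSO2011*, the radius $\|G_t^i-x_t^i\|$ is raised to $\delta$ whenever it is smaller. Omitting the particle index,

$$x_{t+1}=x_t+\omega(x_t-x_{t-1})+a_t(q_t-x_t)+\rho_t\xi_{t+1},\qquad \rho_t=\max(\delta,a_t\|q_t-x_t\|). \tag{4}$$

The vectors $\xi_t^i$ are independent. Each is a uniform unit vector multiplied by an independent uniform number from $[0,1]$. As in the recursion analyzed in [4], particles may leave $S$.

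The initial positions and velocities are arbitrary. The initial personal bests are pairwise distinct, and they almost surely remain so because the samples have densities. Hence (3) agrees with the usual rule, which selects its first case by testing $p_t^i=g_t$. From now on $0<|\omega|<1$, $\phi>0$, and $\delta>0$.

We have $E\xi=0$ and $E\|\xi\|^2=1/3$. The density of $\xi$ on $B(0,1)$ is $\|u\|^{1-d}/(d\nu_d)$, which is bounded below and radially nonincreasing. Among sets of a given volume, a centered ball therefore has the largest probability, so

$$P(y+\rho\xi\in D)\le\rho^{-1}(\operatorname{vol}D/\nu_d)^{1/d} \tag{5}$$

for all $y$, all $\rho>0$, and all Borel sets $D$.

The history up to iteration $t$ is denoted by $\mathcal F_t$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $d,n,\omega,\phi,\delta,S$, but **never on $F$, $\epsilon_0$, or the initial state**. Since the swarm is a Markov chain, our estimates can thus be restarted at any stopping time.

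## III. Stability Analysis

### A. Stability Analysis for IPSO

Poli [6] analyzed second-order stability of IPSO under stagnation. Kadirkamanathan *et al.* [7] used passivity to obtain the sufficient stability condition $\phi_1+\phi_2<2a_c$, which is conservative for IPSO. The number $a_c$ is thus due to [7]. What is new here is its role as an exact threshold for global convergence.

Herrmann *et al.* [8] and Bassimir *et al.* [9] described stability for fixed attractors by the sign of a logarithmic growth rate. We adopt this idea, but we must also handle moving attractors, changes of leader, and a zero growth rate. For SPSO2011, stability regions were estimated by simulation in [4] and [10].

### B. Stability Analysis for One Particle of SPSO2011

Fix a gain $a>0$ and put $b=1+\omega-a$. Constants in this subsection depend only on $d,\omega,a$. If the attractor $q$ is fixed, then $y_t=x_t-q$ obeys the *frozen recursion*

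$$y_{t+1}=by_t-\omega y_{t-1}+\max(\delta,a\|y_t\|)\,u_{t+1} \tag{6}$$

with $u_t=\xi_t$. We also consider (6) with chosen *controls* $u_t\in B(0,1)$.

*Notation 1:* For $z=(y,y')\in\mathbb R^{2d}$ and $u\in B(0,1)$, let

$$\Phi_u(z)=(by-\omega y'+a\|y\|u,\ y),\qquad M_kz=((1+\omega-k)y-\omega y',\ y).$$

The *homogeneous process* is $Y_{t+1}=\Phi_{\xi_{t+1}}(Y_t)$, where $Y_0\ne0$.

Three elementary facts will be used repeatedly.

1) The maps $\Phi_u$ are positively homogeneous. Since $\omega\ne0$, they are invertible, and they and their inverses have a common Lipschitz constant $\Lambda\ge1$.
2) For $0\le k\le2a$, the control $u=(1-k/a)y/\|y\|$ (any $u$ if $y=0$) gives $\Phi_u(z)=M_kz$. The powers of $M_k$ tend to zero if $0<k<2(1+\omega)$. Both statements apply to $k_0=\min(a,1+\omega)$.
3) *Tracking.* Fix a number of steps, a bounded set of starting states, and a tolerance. The random trajectory of $\Phi$, or of (6), stays within that tolerance of any given controlled trajectory from the same state with probability bounded away from zero. Indeed, trajectories are Lipschitz in the controls, and $\inf_{\|u\|\le1}P(\|\xi-u\|<\eta)>0$ for every $\eta>0$.

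The first lemma follows the classical approach through the chain of directions [11] and its Poisson equation [12]. It uses Doeblin's theorem [12, Ch. 16]: if a Markov kernel satisfies $\Pi^j(z,\cdot)\ge\mu$ for all $z$, for some $j$ and some nonzero measure $\mu$, then it has an invariant law $\pi$, and there is $\theta\in(0,1)$ with $\|\Pi^tf-\pi f\|_\infty\le C\theta^t\|f\|_\infty$ for all bounded measurable $f$.

*Lemma 1:* The limit $\lambda(a)=\lim_tt^{-1}E\ln\|Y_t\|$ exists and does not depend on $Y_0$. There are $\gamma\in(0,1]$ and a function $W$ on $\mathbb R^{2d}\setminus\{0\}$ such that

$$|W(z)-\ln\|z\||\le C,\qquad EW(\Phi_\xi(z))=W(z)+\lambda(a), \tag{7}$$

$$|W(z)-W(z')|\le C(\|z-z'\|/\|z\|)^\gamma\quad\text{if }\|z-z'\|\le\|z\|/2. \tag{8}$$

Moreover, there are $m_0\ge1$ and $\beta_0>0$ such that, for all $Y_0$,

$$P(W(Y_{m_0})\le W(Y_0)-1)\ge\beta_0. \tag{9}$$

*Proof:* Identify $(y,y')$ with $(sOy,sOy')$ for every $s>0$ and every orthogonal matrix $O$. The classes of $Y_t$ form a Markov chain, because $\xi$ is orthogonally invariant. We verify Doeblin's condition for this chain.

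Fix a unit vector $\hat y$. Choose $y_1^*\ne0$ in the interior of the ball sampled from $(\hat y,\hat y)$, and let $y_2^*=by_1^*-\omega\hat y$. For all $Y_0$ near $(\hat y,\hat y)$, the density of $Y_2$ is bounded below on a fixed neighborhood of $(y_2^*,y_1^*)$. This gives a two-step minorization on a neighborhood $\mathcal N$ of the class of $(\hat y,\hat y)$.

Let $\ell(z)=(y-\omega y')/(1-\omega)$. Then $M_0^tz\to(\ell(z),\ell(z))$ uniformly on bounded sets, and

$$\ell(M_kz)=\ell(z)-ky/(1-\omega).$$

On the unit sphere, $\ell(z)$ and $y$ do not vanish together. By compactness, $\|\ell(M_kz)\|\ge c$ there for $k=0$ or for $k=a$. Thus one controlled step, followed by a fixed number of steps $M_0$, brings every class into an arbitrarily small neighborhood of the class of $(\hat y,\hat y)$. By tracking, the chain is in $\mathcal N$ at a fixed time with probability at least $c$. Doeblin's condition follows.

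Let $\Pi$ be the kernel of $Y_t/\|Y_t\|$, and let $f(z)=E\ln\|\Phi_\xi(z)\|$ for $\|z\|=1$. The function $f$ is Lipschitz and orthogonally invariant. Hence $\|\Pi^tf-\lambda\|_\infty\le C\theta^t$ for some number $\lambda$. The normalized maps $\Phi_u/\|\Phi_u\|$ are $2\Lambda^2$-Lipschitz on the sphere, so

$$|\Pi^tf(z)-\Pi^tf(z')|\le C\min\{\theta^t,(2\Lambda^2)^t\|z-z'\|\}\le C\big[\theta^{1-\gamma}(2\Lambda^2)^\gamma\big]^t\|z-z'\|^\gamma.$$

For small $\gamma$, the function $w=\sum_{t\ge0}(\Pi^tf-\lambda)$ is therefore bounded and $\gamma$-Hölder. It satisfies $w-\Pi w=f-\lambda$. Thus $W(z)=\ln\|z\|+w(z/\|z\|)$ satisfies (7) and (8), and (7) identifies $\lambda$ as the stated limit.

Finally, tracking a sufficiently high power of $M_{k_0}$ gives (9). ■

We define

$$\lambda_*=\min_{a\in A}\lambda(a).$$

The next lemma decides the sign of the exponent in several ranges.

*Lemma 2:* Let $a_2=3(1-\omega^2)/(2-\omega)$.

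1) If $a<a_2$, then $\lambda(a)<0$. This covers all $a\le\frac43a_c$.
2) Always $\lambda(a)\ge\ln a-1$.
3) If $d\ge2$ and $a$ is fixed, then $\lambda(a)>0$ for all $\omega$ sufficiently close to $1$.

*Proof:* Write $Y_t=(y_t,y_{t-1})$.

1) Since $a_2<2(1+\omega)$, the mean $Ey_t$ decays geometrically. So does the sequence defined by $\psi_{-1}=0$, $\psi_0=1$, and $\psi_{j+1}=b\psi_j-\omega\psi_{j-1}$. The noise terms are orthogonal martingale differences, so $\mu_t=E\|y_t\|^2$ satisfies

$$\mu_t=\|Ey_t\|^2+\frac{a^2}{3}\sum_{j<t}\psi_j^2\mu_{t-1-j}. \tag{10}$$

The sums $s_0=\sum_j\psi_j^2$ and $s_1=\sum_j\psi_j\psi_{j+1}$ obey $(1+\omega)s_1=bs_0$ and $s_0-1=(b^2+\omega^2)s_0-2b\omega s_1$. Hence

$$\frac{a^2s_0}{3}=\frac{a(1+\omega)}{3(1-\omega)(2+2\omega-a)},$$

which is less than $1$ for $a<a_2$. Multiplying (10) by $\kappa^t$, with $\kappa>1$ close to $1$, and summing over $t\le N$ bounds $\sum_{t\le N}\kappa^t\mu_t$ independently of $N$. Jensen's inequality gives $\lambda(a)<0$. The last assertion follows from

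$$\frac{a_c}{a_2}=\frac{(1-\omega)(2-\omega)}{3(1+|\omega|)^2}\le\frac23.$$

2) Take $y_0\ne0$. By (5), given the past, $\|y_{t+1}\|/(a\|y_t\|)$ stochastically dominates a uniform variable on $[0,1]$. Hence $E\ln\|y_t\|\ge\ln\|y_0\|+t(\ln a-1)$.

3) By part 2 we may assume $a<4$. Consider first the maps $\Phi_u$ at $\omega=1$, where $|b|<2$. The form

$$Q_1(y,y')=\|y-by'/2\|^2+(1-b^2/4)\|y'\|^2$$

is positive definite and is preserved by $\Phi_0$. For $d\ge2$ and $\kappa>0$, the function $x\mapsto\ln(\|x\|^2+\kappa)$ has a positive Laplacian. Therefore $E\ln Q_1(\Phi_\xi(z))\ge\ln Q_1(z)$, with strict inequality if $y\ne0$. If $y=0$, the next position is nonzero.

It follows that $E\ln Q_1(Y_2)-\ln Q_1(Y_0)>0$ for all unit $Y_0$. With $Q_1$ held fixed, this quantity is continuous in $(Y_0,\omega)$, so it is at least $c$ for $\omega$ near $1$. Then $\lambda(a)\ge c/4$. ■

The exponent describes typical trajectories. Global convergence also depends on which trajectories are possible.

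*Definition 1:* The gain $a$ is *expansive* if $\|\Phi_{u_t}\circ\dots\circ\Phi_{u_1}(z)\|$ is unbounded over all $t$, all controls, and all unit $z$.

*Lemma 3:* A gain $a$ is expansive in each of the following cases:

1) some smaller gain is expansive;
2) $\lambda(a)\ge0$;
3) $d\ge2$ and $a>a_c$.

*Proof:* 1) The possible next positions form the set $y+\omega(y-y')+B(-ay,a\|y\|)$, which increases with $a$.

2) Otherwise $W(Y_t)$ is a submartingale bounded above, and it converges almost surely to a finite limit. By (9), however, it drops by at least $1$ in infinitely many blocks of $m_0$ steps.

3) Identify a plane in $\mathbb R^d$ with $\mathbb C$. The sequence $y_t=\zeta^t$ satisfies

$$y_{t+1}=(1+\omega-k)y_t-\omega y_{t-1},\qquad k=1+\omega-\zeta-\omega/\zeta.$$

It is a controlled trajectory of $\Phi$ if $|k-a|\le a$, that is, if $|k|^2\le2a\operatorname{Re}k$. For $\zeta=e^{i\alpha}$ with $0<\alpha\le\pi$,

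$$k=(1+\omega)(1-\cos\alpha)-i(1-\omega)\sin\alpha,\qquad \frac{|k|^2}{2\operatorname{Re}k}=\frac{1+\omega^2-2\omega\cos\alpha}{1+\omega}.$$

The infimum of the last expression is $a_c$. Hence $|k-a|<a$ for some $\alpha$. This remains true when $\zeta$ is moved slightly outside the unit circle, which produces an unbounded trajectory. ■

Case 3 is an instance of a principle from robust control: frequency-domain stability bounds are exact for complex perturbations [13]. For the converse we use a quadratic storage function, in the spirit of [7]. It must also absorb the effect of the minimum radius.

*Lemma 4:* If $a\le a_c$, every controlled trajectory of (6) satisfies

$$\sup_t\|y_t\|\le C(\delta+\|y_0\|+\|y_{-1}\|).$$

*Proof:* Write one step as $v^+=\omega v+f$ and $y^+=y+v^+$, where $v$ is the velocity. Then $\|f+ay\|\le\max(\delta,a\|y\|)$, and so

$$\|f\|^2+2a\langle f,y\rangle\le\max(0,\delta^2-a^2\|y\|^2). \tag{11}$$

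Define

$$Q(y,v)=a(1-\omega)\|y\|^2+2a\omega\langle y,v\rangle+|\omega|(1-|\omega|)\|v\|^2.$$

This form is positive definite, because $a\le a_c=(1-\omega)(1-|\omega|)/(1+|\omega|)$ implies $a|\omega|<(1-\omega)(1-|\omega|)$. With $\chi=\operatorname{sgn}\omega$, expansion gives

$$Q(y^+,v^+)-Q(y,v)=\|f\|^2+2a\langle f,y\rangle-|\omega|\|v^+-\chi v\|^2-(1+\omega)(a_c-a)\|v^+\|^2.$$

Suppose that $Q$ increases in this step. By (11), $a\|y\|<\delta$ and $|\omega|\|v^+-\chi v\|^2<\delta^2$. The first inequality gives $\|f\|\le2\delta$. Since $v^+-\chi v=f-\chi(1-|\omega|)v$, the second then gives $\|v\|\le C\delta$. Consequently $Q(y^+,v^+)\le C\delta^2$. Thus $Q$ never exceeds the larger of its initial value and $C\delta^2$. ■

### C. Behavior of the Swarm Without the Stagnation Assumption

We return to the actual algorithm and write $z_t^i=(x_t^i,x_{t-1}^i)$. A particle *lands* at iteration $t\ge1$ if $x_t\in S$. A follower can become the leader only at an iteration at which it lands.

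*Lemma 5:* For all $x^*\in S$ and $r>0$,

$$P(x_{t+1}\in S\cap B(x^*,r)\mid\mathcal F_t)\le\frac{Cr}{1+\|z_t\|}.$$

In particular, the conditional probability of landing at $t+1$ is at most $C_1/(1+\|z_t\|)$ for a constant $C_1$.

*Proof:* We always have $\|x_t\|\le\rho_t/a_t+C$. If the sampling ball meets $S$, its center $(1+\omega-a_t)x_t-\omega x_{t-1}+a_tq_t$ has norm at most $\rho_t+C$. Since $\omega\ne0$ and $\rho_t\ge\delta$, this gives $1+\|z_t\|\le C\rho_t$. Now apply (5). ■

*Definition 2:* Let $K=\delta+2\phi\max_{x\in S}\|x\|$. For $a\in A$, an *$a$-process* is an adapted process with $\|z_{t+1}-\Phi_{\xi_{t+1}}(z_t)\|\le K$, where $\Phi$ has gain $a$.

By (4), a particle follows an $a$-process up to and including the iteration at which its role next changes. We may continue that process afterward by the homogeneous recursion.

The next lemma is a drift argument of Lamperti's type [14]. For related recurrence results on affine recursions with a zero exponent, see [15].

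*Lemma 6:* For each $a\in A$ there are $s\in(0,\gamma]$ and $R_0\ge1$ with the following properties. For every $a$-process and every $R\ge R_0$, the time $\sigma=\inf\{t:\|z_t\|<R\}$ satisfies:

1) $E\sum_{t<\sigma}\|z_t\|^{-s}\le CR^{-s}$;
2) if $\lambda(a)\le0$, then $\sigma<\infty$ almost surely;
3) if $\lambda(a)>0$, then $P(\sigma<\infty)\le C(R/\|z_0\|)^s$.

Here $C$ does not depend on $R$.

*Proof:* We may assume $\|z_0\|\ge R$. Write $m=m_0$ and $\lambda=\lambda(a)$. Over $m$ steps, the process stays within distance $C$ of the homogeneous process started at $z_t$ with the same noise. If $\|z_t\|\ge R_0$ and $R_0$ is large, then $\|z_t\|,\dots,\|z_{t+m}\|$ agree up to constant factors, and (8) gives

$$W(z_{t+m})-W(z_t)=\Delta+O(R_0^{-\gamma}).$$

Here $\Delta$ is the homogeneous increment. Given the past, $|\Delta|\le C$, $E\Delta=m\lambda$, and $P(\Delta\le-1)\ge\beta_0$.

If $\lambda>0$, choose $s\le\gamma$ so small that $Ee^{-s\Delta}\le1-sm\lambda+Cs^2<1$. If $\lambda\le0$, take $s=\gamma$. The function $e^{-x}-1+x$ is nonnegative, and it is decreasing for $x<0$, so in this case

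$$Ee^{-s\Delta}\ge1+\beta_0(e^s-1-s)>1.$$

Let $X_j=e^{-sW(z_{jm})}$ and $J=\lceil\sigma/m\rceil$. After enlarging $R_0$, we have on $\{j<J\}$

$$E[X_{j+1}\mid\mathcal F_{jm}]\le(1-c)X_j\ \text{ if }\lambda>0,\qquad E[X_{j+1}\mid\mathcal F_{jm}]\ge(1+c)X_j\ \text{ if }\lambda\le0.$$

Also $0<X_j\le CR^{-s}$ for $j\le J$. In both cases, for every $N$,

$$c\,E\sum_{j<J\wedge N}X_j\le|EX_{J\wedge N}-X_0|\le CR^{-s}.$$

Norms within a block are comparable, so part 1 follows.

If $\lambda>0$, then $X_{j\wedge J}$ is a supermartingale, $X_0\le C\|z_0\|^{-s}$, and $X_J\ge cR^{-s}$ on $\{\sigma<\infty\}$. Optional stopping gives part 3.

If $\lambda\le0$, then (7) and (8) give $E[W(z_{t+1})\mid\mathcal F_t]\le W(z_t)+C\|z_t\|^{-\gamma}$ on $\{t<\sigma\}$. By part 1, $\sup_tEW(z_{t\wedge\sigma})<\infty$. The variables $W(z_{t\wedge\sigma})$ are bounded below, and by part 1 they tend to infinity almost surely on $\{\sigma=\infty\}$. Fatou's lemma gives part 2. ■

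Switching between two gains could in principle alter stability. The next lemma prevents this: repeated switches require landings, and distant particles rarely land.

*Lemma 7:* There is a constant $R_*$, at least as large as the $R_0$ of each gain, such that for every particle and every stopping time $T$,

$$E\sum_{t<T}\frac1{1+\|z_t\|}\le\frac1{4C_1}+3\,E\,\#\{t<T:\|z_t\|<R_*\}. \tag{12}$$

*Proof:* By monotone convergence we may assume that $T$ is bounded. Denote the left side by $\Sigma$ and the count on the right by $N$.

A *stretch* is a maximal interval of iterations on which $\|z_t\|\ge R_*$ and the role of the particle is constant. Stretches start at stopping times. By Lemma 6, the conditional expected contribution of each stretch to the sum is at most a number $\eta$, and $\eta\to0$ as $R_*\to\infty$.

A stretch starts at iteration $0$, just after an iteration counted by $N$, or at a change of role. Every second change of role is a promotion to leader. So there are at most $1+2H$ changes before $T$, where $H$ is the number of landings before $T$. Lemma 5 gives $EH\le C_1\Sigma$. Therefore

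$$\Sigma\le EN+\eta(2+EN+2C_1\Sigma).$$

Choosing $R_*$ so that $\eta\le\min\{1/2,1/(16C_1)\}$ proves (12). ■

Call $t$ a *visit* of a particle if $\|z_t\|<R_*$. Taking $T$ in (12) to be the first visit, and using Lemma 5, we obtain

$$E[\text{number of landings up to the first visit}]\le1/4. \tag{13}$$

If there is no visit, (13) counts all landings.

*Notation 2:* Let $Z_0=\max_i\|z_0^i\|$. If $\lambda(\phi/2)<0$, let $Z_t^-=\max\{\|z_t^i\|:\lambda(a_t^i)<0\}$.

*Lemma 8:*

1) If $\lambda_*\le0$, then almost surely some particle makes infinitely many visits.
2) If $\lambda_*>0$, there is a constant $R_1\ge R_*$ such that a particle with $\|z_0\|\ge R_1$ makes no visit with probability at least $1/2$.
3) If $\lambda(\phi/2)<0$, then $\sup_tP(Z_t^->R)\to0$ as $R\to\infty$. Moreover, there is a constant $R_2$ such that every stopping time $T$ satisfies

$$ET\le C(1+Z_0)+2\,E\,\#\{t<T:Z_t^-\le R_2\}. \tag{14}$$

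*Proof:* 1) Fix $t_0$ and consider the event that no particle makes a visit from $t_0$ on. By (13), restarted at $t_0$, there are almost surely finitely many landings on this event. Hence all roles are constant from some iteration $t_1\ge t_0$ on. Some particle then follows forever an $a$-process with $\lambda(a)\le0$ and makes no visit. By Lemma 6, this has probability zero for each of the countably many choices of $t_0$, $t_1$, and the particle.

2) Choose $R'$ much larger than $R_*$, and then $R_1$ much larger than $R'$. By part 3 of Lemma 6, each of the following events has probability at most $1/8$:

- the norm falls below $R'$ at or before the first change of role;
- that does not happen, but the norm falls below $R_*$ at or before the second change of role.

Outside these events, a first visit must be preceded by two changes of role, and hence by a landing. By (13), this has probability at most $1/4$.

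3) For each $a\in A$ with $\lambda(a)<0$, let $\Psi_a=e^{sW}$, where $W$ belongs to the gain $a$ and $\Psi_a(0)=0$. The homogeneous increments of $W$ are bounded and have mean $\lambda(a)$. So for a small common $s\in(0,1]$ we have $E\Psi_a(\Phi_\xi(z))\le(1-2c)\Psi_a(z)$. By (8), every $a$-process then satisfies

$$E[\Psi_a(z_{t+1})\mid\mathcal F_t]\le(1-c)\Psi_a(z_t)+C.$$

If $\lambda(2\phi/3)<0$, multiply $\Psi_{2\phi/3}$ by a small positive constant so that $\Psi_{2\phi/3}\le\Psi_{\phi/2}$. Otherwise set $\Psi_{2\phi/3}=0$. Define $\mathcal V_t=\sum_i\Psi_{a_t^i}(z_t^i)$.

A demotion does not increase the term of a particle. A promotion increases it by at most $C(1+\|z_t^i\|)^s$ and has conditional probability at most $C_1/(1+\|z_t^i\|)$. Hence

$$E[\mathcal V_{t+1}\mid\mathcal F_t]\le(1-c)\mathcal V_t+C_2 \tag{15}$$

for a constant $C_2$. Thus $\sup_tE\mathcal V_t<\infty$. Since $(Z_t^-)^s\le C\mathcal V_t$, the first assertion follows.

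For bounded $T$, summing (15) gives $cE\sum_{t<T}\mathcal V_t\le\mathcal V_0+C_2ET$. Therefore

$$E\,\#\{t<T:\mathcal V_t>2C_2/c\}\le\frac{\mathcal V_0}{2C_2}+\frac{ET}2.$$

At the remaining iterations $Z_t^-$ is at most a constant $R_2$. As $\mathcal V_0\le C(1+Z_0)$, this proves (14) for bounded $T$. Monotone convergence gives the general case. ■

## IV. Local and Global Convergence

*Notation 3:* For $h\in(0,\infty]$ and $\epsilon>0$, let

$$L_{h,\epsilon}=\Big\{x\in S:F(x)<\min_{S\cap B(x,h)}F+\epsilon\Big\},\qquad T_{h,\epsilon}=\inf\{t:g_t\in L_{h,\epsilon}\}.$$

*Definition 3:* The algorithm is *locally convergent* if there is $h>0$ such that

$$\lim_{t\to\infty}P(g_t\in L_{h,\epsilon})=1$$

for every problem (1), every initial state, and every $\epsilon>\epsilon_0$. It is *globally convergent* if this holds with $h=\infty$.

The tolerance $\epsilon_0$ appears because (2) ignores smaller improvements. If $\epsilon_0=0$, local convergence implies, by compactness, that the distance from $g_t$ to the set of local minimizers tends to zero in probability. Since $F(g_t)$ is nonincreasing, global convergence means that $\lim_tF(g_t)\le\min_SF+\epsilon_0$ almost surely.

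### A. Convergence of Other PSO Variants

Van den Bergh and Engelbrecht [16], building on Solis and Wets [17], obtained local convergence by resampling the best particle around $g_t$. They obtained global convergence through further extensions of the algorithm. Schmitt and Wanka [18] proved convergence to local optima for IPSO in one dimension, and for a modified IPSO in higher dimensions.

Witt [19] bounded the running time of the one-particle version of the algorithm in [16] on the sphere function. Lehre and Witt [20] proved a finite expected hitting time for IPSO with bounded additive noise on a one-dimensional sphere function. Recently, Borghi *et al.* [21] proved convergence to a neighborhood of a global minimizer for a PSO model with a noise floor. Their model has Gaussian noise and no personal bests, and their finite-swarm bound comes from a mean-field approximation.

In (4) the noise is bounded, the swarm size is fixed, and there are no restarts. A distant minimizer can be reached only if the particles amplify their own motion.

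### B. Sampling in the Modified SPSO2011

We want to steer a particle using the frozen recursion, but an update of a personal best may interrupt the steering. We first show that updates become rare, even if $\epsilon_0=0$.

*Lemma 9:* Let $\pi_t^i=P(p_{t+1}^i\ne p_t^i\mid\mathcal F_t)$. Then

$$E\sum_{t\ge0}(\pi_t^i)^{d+1}\le\frac{2^{d+1}\operatorname{vol}S}{\nu_d\delta^d}.$$

*Proof:* Omit $i$. The sets $I_t=\{x\in S:F(x)<F(p_t)-\epsilon_0\}$ decrease with $t$, and $\pi_t=P(x_{t+1}\in I_t\mid\mathcal F_t)$. Put $\kappa=\nu_d(\delta\pi_t/2)^d$ and

$$J_t=\{x\in I_t:\operatorname{vol}\{x'\in I_t:F(x')\ge F(x)\}<\kappa\}.$$

If $J_t$ is nonempty, it is a countable increasing union of upper level sets of $F$ in $I_t$, each of volume less than $\kappa$. Thus $\operatorname{vol}J_t\le\kappa$, and (5) gives $P(x_{t+1}\in J_t\mid\mathcal F_t)\le\pi_t/2$.

If $x_{t+1}\in I_t\setminus J_t$, then $\operatorname{vol}I_{t+1}\le\operatorname{vol}I_t-\kappa$. Hence

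$$E[\operatorname{vol}I_t-\operatorname{vol}I_{t+1}\mid\mathcal F_t]\ge\nu_d\delta^d(\pi_t/2)^{d+1}.$$

Summing over $t$ completes the proof. ■

*Lemma 10:* For every $R>0$ there are constants $m,c,C$, which may depend on $R$, and a random set $\mathcal E$ of iterations with $\{t\in\mathcal E\}\in\mathcal F_t$ and $E\#\mathcal E\le C$, such that the following holds. If $t\notin\mathcal E$ and $\|z_t^i\|\le R$, then

$$P(x_{t+m}^i\in D\mid\mathcal F_t)\ge c\operatorname{vol}D \tag{16}$$

for all Borel sets $D\subseteq B(q_t^i,\delta/2)$. If in addition $a_t^i$ is expansive, (16) also holds for all Borel sets $D\subseteq B(0,R)$.

*Proof:* Freeze $a=a_t^i$ and $q=q_t^i$, and use the coordinates of (6). The *center* of a state $(y,y')$ is $by-\omega y'$, the center of its next sampling ball. Every controlled trajectory of $\Phi$ is also a controlled trajectory of (6).

Let $\eta=\delta/(2+|b|)$. A fixed power of $M_{k_0}$ brings the state to norm at most $\eta$. The radius is at least $\delta$, so any state of norm at most $\eta$ can be moved to any other such state in two steps. In particular, the particle can reach the zero state and wait there. Its center is then $q$ in the original coordinates.

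Suppose that $a$ is expansive. The two components of $\Phi_0^2(z)$ are the centers of $\Phi_0(z)$ and of $z$, and $\|\Phi_0^2(z)\|\ge\Lambda^{-2}\|z\|$. So there is a controlled trajectory of $\Phi$ that starts at a unit state and ends with a center of norm at least $(R+\max_S\|x\|)/\eta$. Fix one. Given $x^*\in B(0,R)$, scale it by a factor at most $\eta$ and apply an orthogonal map so that its final center is $x^*-q$. The starting state of the resulting trajectory can be reached from zero in two steps.

Thus, for a fixed $m$, we can steer the center at iteration $t+m-1$ to $x^*=q$, and in the expansive case to any $x^*\in B(0,R)$. By tracking, there is $\beta>0$ such that, with probability at least $\beta$, the frozen random trajectory has its center within $\delta/2$ of $x^*$ and its radius in $[\delta,C]$ at that iteration.

Put $t\in\mathcal E$ if the conditional probability, given $\mathcal F_t$, that some personal best changes during $t+1,\dots,t+m$ exceeds $\beta/2$. That probability is at most $\sum_i\sum_{j<m}E[\pi_{t+j}^i\mid\mathcal F_t]$. By Jensen's inequality and Lemma 9, the sum over $t$ of its $(d+1)$th powers has expectation at most $C$. Hence $E\#\mathcal E\le C$.

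The actual and frozen trajectories agree as long as no personal best changes. For $t\notin\mathcal E$, the actual sampling ball at iteration $t+m-1$ therefore contains $B(x^*,\delta/2)$ and has radius at most $C$ with probability at least $\beta/2$. On this event, the density of $x_{t+m}^i$ is at least $c$ on $B(x^*,\delta/2)$. This proves (16) for subsets of that ball.

Finally, cover $B(0,R)$ by finitely many such balls. One of them contains a fixed fraction of the volume of $D$. ■

The following consequence will be used twice. Let $D\subseteq S$ have positive volume, and let $\tau_D$ be the first iteration $t\ge1$ at which some particle lies in $D$. Given $R$, call $t$ *favorable* if some particle with an expansive gain has $\|z_t^i\|\le R$. Apply Lemma 10 with the radius $\max(R,\max_S\|x\|)$. Then

$$c\operatorname{vol}D\sum_tP(t<\tau_D,\ t\text{ favorable},\ t\notin\mathcal E)\le\sum_tP(t<\tau_D\le t+m)\le m.$$

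Since $E\#\mathcal E\le C$ and $\operatorname{vol}D\le\operatorname{vol}S$, we obtain, with $C$ depending on $R$,

$$E\,\#\{t<\tau_D:t\text{ favorable}\}\le C/\operatorname{vol}D. \tag{17}$$

By (2), a landing at $x$ at iteration $t$ implies $F(g_t)\le F(x)+\epsilon_0$. Therefore, for $\epsilon>\epsilon_0$,

$$T_{\infty,\epsilon}\le\tau_D\quad\text{for }D=L_{\infty,\epsilon-\epsilon_0}. \tag{18}$$

This set has positive volume because $F$ is continuous.

### C. Nonconvergent Coefficients

**Theorem 1:** Suppose that $\lambda_*>0$. For every objective, every initial state, every $x^*\in S$, and every $r>0$,

$$E\,\#\{(i,t):t\ge1,\ x_t^i\in S\cap B(x^*,r)\}\le Cr.$$

In particular, the swarm almost surely samples only finitely many points of $S$.

*Proof:* By Lemma 3, every gain in $A$ is expansive. Fix a particle. Apply Lemma 10 with $R=R_1+1$ and $D=\{x:R_1\le\|x\|\le R_1+1\}$, and then part 2 of Lemma 8. This shows that, after a visit $t\notin\mathcal E$, the particle makes no visit from $t+m$ on with conditional probability at least $c$.

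On any trajectory, at most $m$ visits $t$ have this property. So the expected number of visits is at most $m/c+E\#\mathcal E\le C$. Lemma 7 with $T=\infty$ gives $E\sum_t(1+\|z_t\|)^{-1}\le C$, and Lemma 5 finishes the proof. ■

### D. Locally and Globally Convergent SPSO2011

**Theorem 2:** Suppose that $\lambda(\phi/2)<0$, and let $\epsilon>\epsilon_0$.

1) In every dimension, $P(g_t\in L_{\delta/4,\epsilon})\to1$. Moreover, let $\eta=(\epsilon-\epsilon_0)/2$, and choose $r\in(0,\delta/4]$ such that $|F(x)-F(y)|\le\eta$ whenever $\|x-y\|\le r$. Then

$$ET_{\delta/4,\epsilon}\le C\Big(1+Z_0+\frac{\max_SF-\min_SF}{\eta r^d}\Big).$$

2) If $d\ge2$ and $\max A>a_c$, then

$$ET_{\infty,\epsilon}\le C\Big(1+Z_0+\frac1{\operatorname{vol}L_{\infty,\epsilon-\epsilon_0}}\Big).$$

*Proof:* 1) Fix $R$, and take $m$ and $\mathcal E$ from Lemma 10. Suppose that $t\notin\mathcal E$, $Z_t^-\le R$, and $g_t\notin L_{\delta/4,\epsilon}$. Then some $x^*\in S\cap B(g_t,\delta/4)$ has $F(x^*)\le F(g_t)-\epsilon$.

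The set $D=S\cap B(x^*,r)$ lies in $B(g_t,\delta/2)$ and has volume at least $cr^d$. A landing in $D$ at iteration $t+m$ gives

$$F(g_{t+m})\le F(g_t)-\epsilon+\eta+\epsilon_0=F(g_t)-\eta.$$

Applying (16) to the leader at iteration $t$, we get $E[F(g_t)-F(g_{t+m})\mid\mathcal F_t]\ge c\eta r^d$.

The differences $F(g_t)-F(g_{t+m})$ are nonnegative, and their sum over $t$ is at most $m(\max_SF-\min_SF)$. Hence

$$\sum_tP(Z_t^-\le R,\ g_t\notin L_{\delta/4,\epsilon})\le C_R\Big(1+\frac{\max_SF-\min_SF}{\eta r^d}\Big). \tag{19}$$

It follows that $\limsup_tP(g_t\notin L_{\delta/4,\epsilon})\le\sup_tP(Z_t^->R)$. By Lemma 8, the right side tends to zero as $R\to\infty$. The bound on the hitting time follows from (14) and (19) with $R=R_2$.

2) We claim that some $a\in A$ is expansive and has $\lambda(a)<0$. If $\phi/2>a_c$, Lemma 3 shows that $a=\phi/2$ works. Otherwise $n\ge2$ and $a_c<2\phi/3\le\frac43a_c$, so $a=2\phi/3$ works by Lemmas 2 and 3.

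At every iteration some particle has this gain. Thus every $t$ with $Z_t^-\le R_2$ is favorable for $R=R_2$. Combining (14), (17), and (18) gives the bound. ■

We can now give the classification.

**Theorem 3:** Consider the modified SPSO2011 (2)–(4) with $d,n\ge1$, $0<|\omega|<1$, $\phi>0$, $\delta>0$, and $\epsilon_0\ge0$.

1) It is locally convergent if and only if $\lambda_*\le0$.
2) For $d\ge2$, it is globally convergent if and only if $\lambda_*\le0$ and

$$\phi>\begin{cases}2(1-|\omega|)^2/(1+\omega)&\text{if }n=1,\\[2pt] \frac32(1-|\omega|)^2/(1+\omega)&\text{if }n\ge2.\end{cases} \tag{20}$$

*Proof:* Condition (20) says that $\max A>a_c$. Note also that global convergence implies local convergence.

*Sufficiency.* Let $\lambda_*\le0$. There are two cases.

*Case 1: $\lambda(\phi/2)<0$.* Both claims follow from Theorem 2, since $g_t$ never leaves $L_{\infty,\epsilon}$ after entering it.

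*Case 2: $\lambda(\phi/2)\ge0$.* By Lemma 3, $\phi/2$ is expansive, and hence so is every gain in $A$. By part 1 of Lemma 8, there are almost surely infinitely many favorable iterations for $R=R_*$. By (17), almost surely only finitely many of them precede $\tau_D$. Thus $\tau_D<\infty$, and (18) gives global convergence.

*Necessity of $\lambda_*\le0$.* Let $\lambda_*>0$. Fix any box, any initial state, any $h>0$, and any $\epsilon>\epsilon_0$. Choose an interior point $x^*$ of $S$ that is not an initial personal best, and let

$$F(x)=\Gamma\|x-x^*\|.$$

For large $\Gamma$, the set $L_{h,\epsilon}$ is contained in $B(x^*,\epsilon/\Gamma)$, and this ball contains no initial personal best. By Theorem 1, the probability that $g_t$ ever enters the ball is at most $C\epsilon/\Gamma$. Since $C$ does not depend on $F$, this tends to zero as $\Gamma\to\infty$.

*Necessity of (20).* Let $\max A\le a_c$ and $\epsilon>\epsilon_0$. Take

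$$S=[-2\Gamma,2\Gamma]^d,\qquad F(x)=\min(0,\Gamma-\|x\|).$$

Let all initial positions, velocities, and personal bests have norm less than $\delta$. By Lemma 4, up to and including the first update of a personal best, all particles stay in $B(0,C'\delta)$, where $C'$ does not depend on $\Gamma$. If $\Gamma>\max(C'\delta,\epsilon)$, then $F$ vanishes on this ball, so no update ever occurs. Hence $F(g_t)=0>\min_SF+\epsilon$ for all $t$. ■

Lemma 2 turns these theorems into explicit statements.

*Corollary 1:* Under the assumptions of Theorem 3:

1) If $\phi<6(1-\omega^2)/(2-\omega)$, the algorithm is locally convergent and $ET_{\delta/4,\epsilon}<\infty$ for all $\epsilon>\epsilon_0$. If in addition $d\ge2$ and (20) holds, it is globally convergent and $ET_{\infty,\epsilon}<\infty$.
2) If $\phi>2e$, it is not locally convergent.
3) For $d\ge2$ and every fixed $\phi>0$, it is not locally convergent when $\omega$ is sufficiently close to $1$.

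The standard coefficients [2] are $\omega=1/(2\ln2)$ and $\phi=\frac12+\ln2\approx1.19$. At this inertia weight, $2a_c\approx0.09$ and $6(1-\omega^2)/(2-\omega)\approx2.25$. So for $d\ge2$ they give global convergence with finite expected hitting time, for every swarm size and every $\delta>0$.

Parts 2 and 3 show that the condition $0<\omega<1$, $\phi>1$ of [4, Th. 1] is not sufficient for algorithm (4). This does not depend on the form of Definition 3. The function $\Gamma\|x-x^*\|$ has a single local minimizer, and with probability close to one the optimality region used in [4] is never reached. The gap in the argument of [4] is in its Lemma 2, which passes from a positive probability of improvement at each iteration to a lower bound that is uniform in time. No such bound exists when the particles escape.

## V. Conclusion

For $0<|\omega|<1$ and $\phi>0$, with the global best topology and no bound handling, we found the exact condition for local convergence of SPSO2011 with a minimum radius. For $d\ge2$ we also found the exact condition for global convergence. The sign of a Lyapunov exponent decides whether the swarm keeps returning to the search space. The threshold $a_c$ decides whether a particle can amplify the minimum radius until it reaches every point of that space. When the exponent of the leader is negative, we also bounded the expected first hitting times.

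Several questions remain open. We have explicit bounds on the boundary $\lambda_*=0$, but no closed form. The constants in Theorem 2 depend on $d$, $\delta$, and $S$ in a way we have not estimated, so the theorem does not show that the search is efficient. The exact global threshold for $d=1$, the case $\omega=0$, other topologies, and the effect of bound handling are also not settled here.
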